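# NEARLY OPTIMAL IDENTIFICATION OF DISJUNCTIONS BY INTERVAL TESTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that $k$ adaptive tests, each a single block of consecutive ones, identify an unknown function $x_i\vee x_j$ of $n$ variables whenever $n\le 2^{(k+1)/2}-C$, where $C$ is an absolute constant. Up to the value of $C$ this is best possible, even for arbitrary tests. For disjunctions of any fixed number of variables, such tests attain the counting bound for a set of $n$ of density one.

**1.** Let $f:\{0,1\}^n\to\{0,1\}$ be an unknown function of the form $x_{i_1}\vee\dots\vee x_{i_d}$, where $i_1<\dots<i_d$ and $d$ is known. A *test* is a vector at which $f$ is evaluated, and a *strategy* chooses each test knowing the earlier answers. We identify $f$ with its set of indices, and a test with the set of positions of its ones. The answer is 1 exactly when these two sets meet. Logarithms are to the base 2.

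**Definition.** An *interval test* is a vector $(0,\dots,0,1,\dots,1,0,\dots,0)$. For a family $S$ of index sets, $\tau(S)$ is the least worst-case number of interval tests that identifies an unknown member of $S$. By $n_d(k)$ we denote the largest $n$ for which the family of all $d$-subsets of $\{1,\dots,n\}$ has $\tau\le k$.

Every strategy needs at least $\lceil\log\binom nd\rceil$ tests. This *counting bound* gives $n_2(k)\le 2^{(k+1)/2}+1$.

Tošić [1] attained the counting bound for $d=2$ along a sequence $n=t_k$, where $t_k/2^{(k+1)/2}$ tends to $1/\sqrt2$ for even $k$ and to $3/4$ for odd $k$. Every test in his strategies happens to be an interval. We ask how much is really lost by using only such tests.

The later improvements allow arbitrary tests. Chang, Hwang and Lin [3] came within five per cent of the largest $n$ permitted by counting, and showed that the counting bound is missed for infinitely many $n$. The best published result known to us is that of Deppe and Lebedev [4]: $k$ tests suffice for $n=\lfloor 2^{(k+1)/2}-k2^{k/4}\rfloor$. For general $d$, Hwang [5] exceeds the counting bound by at most $d-1$ tests, and Allemann [6] by less than $0.187d+\frac12\log d+5.5$ when $n\ge38d$. Interval tests themselves have been studied mainly for strategies with few stages [7].

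We prove that $n_2(k)=2^{(k+1)/2}+O(1)$ (Theorem 2). So the restriction costs only a bounded number of variables, and the term $k2^{k/4}$ of [4] is replaced by a constant. For every fixed $d$ we prove that $n_d(k)\sim(d!\,2^k)^{1/d}$ (Theorem 3).

Passing to a subfamily does not increase $\tau$. An index that occurs in no member of $S$ may be deleted or inserted without changing $\tau$, so "consecutive" will always mean consecutive among the remaining indices. If $S$ consists of $d$-subsets of a set of $u$ indices, then $d$ binary searches, from left to right, give

$$2^{\tau(S)}\le(2u)^d. \tag{1}$$

We say that $S$ has *loss at most* $w$ if $\tau(S)\le k$ for every $k$ with $|S|+w\le2^k$.

**2.** We begin with two separated variables.

$(I^{1,1})$ Identify $x_i\vee x_j$ by interval tests, knowing that $i\in A$ and $j\in B$, where the interval $A$ lies to the left of the interval $B$.

Let $|A|=a$ and $|B|=b$. With arbitrary tests, $\lceil\log ab\rceil$ suffice, by a theorem of Chang and Hwang [2]. From them comes the idea of using a test that meets both sets to cut off a product whose sides are powers of two.

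Number $A$ from right to left and $B$ from left to right. A pair becomes a cell $(x,y)$ of a rectangle of width $a$ and height $b$. An interval test asks whether $x$ lies in a given interval, whether $y$ lies in a given interval, or whether the cell lies in a *quadrant* $\{x>s,\ y>t\}$. (Quadrants are the questions of Katona's two-dimensional search problem; see [8].)

A *diagram* is a finite set of cells which, together with $(x,y)$, contains all cells $(x',y')$ with $x'\le x$ and $y'\le y$. Each test splits a diagram into two diagrams, once empty rows and columns are deleted. An *L-shape* is a diagram with at most two different row lengths. A *hook* is a diagram contained in the union of the first row and the first column.

**Theorem 1.** *There is an absolute integer $C_0$ such that every L-shape of width $a$ and height $b$ has loss at most $C_0(a+b)$. In particular, $k$ tests solve $(I^{1,1})$ if $(a+C_0)(b+C_0)\le2^k$.*

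We use three remarks. Each also holds with rows and columns exchanged.

(a) Replace every row by $h$ copies, where $h$ is a power of two. Then $\tau$ grows by at most $\log h$, and a loss of at most $w$ becomes a loss of at most $hw$.

(b) Divide the columns of $D$ into a left and a right block. Cut each block into $2^j$ consecutive, possibly empty pieces, numbered from the common boundary outwards. Let $D_i$ be the union of the two pieces numbered $i$. Then $\tau(D)\le j+\max_i\tau(D_i)$, because each $D_1\cup\dots\cup D_i$ is an interval of columns.

(c) A hook has loss 0. Indeed, if it has $2^k$ cells, one arm has at least $2^{k-1}$ cells outside the corner, and we cut off exactly $2^{k-1}$ of them.

**Lemma 1.** *For every $M$ there is $c_M$ such that every diagram with at most $M$ rows has loss at most $c_M$.*

*Proof.* Take $c_1=0$ and let $M\ge2$. Call a column of height 1 *free*. Let $H(\rho)$ be the following statement: for all large $k$, we have $\tau\le k$ for every diagram with at most $M$ rows and at most $2^k$ cells, of which at most $\rho2^k$ lie in non-free columns.

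Clearly $H(0)$ holds. Assume $H(\rho)$ with $\rho<1$, and put $\rho'=(1+\rho)/2$. We prove $H(\rho'')$ for every $\rho''<\rho'$.

Fix a large $m$. For $2\le h\le M$, with $2^i<h\le2^{i+1}$, put

$$v_h=\max\left(2^{m-i-1},\ \lfloor\rho'2^m/h\rfloor\right).$$

Let $E_h$ consist of $v_h$ columns of height $h$ and $2^m-hv_h$ free columns. If $v_h=2^{m-i-1}$, then (b) splits $E_h$ into hooks of $2^{i+1}$ cells. Otherwise a quadrant cuts off a $2^{m-i-1}\times2^i$ rectangle without touching the first row, and $H(\rho)$ applies to the remaining $2^{m-1}$ cells. In both cases $\tau(E_h)\le m$.

Now take a diagram as in $H(\rho'')$, and add free columns until it has $2^k$ cells. For each $h$, cut the columns of height $h$ into groups of $v_h$ and fewer than $v_h$ single columns. The number of pieces is at most

$$\frac{\rho''2^k}{\rho'2^m-M}+M2^m\le2^{k-m},$$

if $m$, and then $k$, is large. Complete each piece to $2^m$ cells with free columns, and cut the unused free columns into rows of $2^m$ cells. Every part is an $E_h$ or a hook, so (b) gives $\tau\le k$. It follows that $H(\rho)$ holds for all $\rho<1$.

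Choose $c_M\ge c_{M-1}+M$ large, and let $|D|+c_M\le2^k$, so that $k$ is large. We use induction on $k$. Let $G$ be the number of cells above the first row.

Suppose $G\ge2^{k-1}-c_{M-1}$. Cut off a quadrant $\{x>s,\ y>1\}$ containing between $2^{k-1}-c_{M-1}-M$ and $2^{k-1}-c_{M-1}$ cells. It has at most $M-1$ rows, so $k-1$ tests suffice for it. The rest has at most $2^{k-1}$ cells and at least $2^{k-1}/M$ free columns, so $H(1-1/M)$ applies.

Suppose $G<2^{k-1}-c_{M-1}$. If there are $2^{k-2}$ columns of height 2, cut them off and use induction. Otherwise the columns of height 2 contain $G_2<2^{k-1}$ cells. The non-free columns then contain at most $\frac32G+\frac14G_2\le\frac78\,2^k$ cells, and $H(7/8)$ applies. ∎

Consequently, for every $0<\eta<1$ there is $c(\eta)$ such that

$$\text{an }a\times b\text{ rectangle has loss at most }\eta ab+c(\eta)b. \tag{2}$$

To see this, put $M=\lceil2/\eta\rceil$. For $b\le M$ use Lemma 1. Otherwise let $h$ be the least power of two with $Mh\ge b$, so that $h\le\eta b$. Round $b$ up to a multiple of $h$, and use Lemma 1 and (a).

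Fix $n$ for the moment. Call a pair $(\lambda,\mu)$ with $\lambda,\mu\ge1$ *valid* if every $a\times b$ rectangle with $a,b\le n$ has loss at most $\lambda a+\mu b$. No constant below depends on $n$.

**Lemma 2.** *If $(\lambda,\mu)$ is valid, then every L-shape of width $a\le n$ and height $b\le n$ has loss at most $64(\lambda a+\mu b)$.*

*Proof.* Put $\pi=\lambda a+\mu b$ and $U=2^{k-1}$. Let $|D|+64\pi\le2U$, so that $\pi\le U/32$. We use induction on $k$. We may assume that $D$ is the union of an $s\times b$ and an $a\times t$ rectangle, with $0<s<a$ and $0<t<b$. Call $xy+\lambda x+\mu y$ the *cost* of an $x\times y$ rectangle.

One test splits $D$ into the rectangles $s\times b$ and $(a-s)\times t$. If both cost at most $U$, we are done. Otherwise take one that costs more, say of height $y$. Cut from it the largest number $x$ of columns whose cost is at most $U$. Then

$$xy>U-\lambda(x+1)-2\mu y\ge U-2\pi\ge U/2. \tag{3}$$

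Induction applies to the rest if $xy+64\lambda x\ge U$. By (3), this holds when $\mu y^2\le15\lambda U$.

In the same way, we may split $D$ into $a\times t$ and $s\times(b-t)$. If one of these, of width $z$, costs more than $U$, then cutting rows from it succeeds when $\lambda z^2\le15\mu U$.

It remains to treat the case $yz>15U$. Since $sb,at\le2U$, this forces $y=b$ and $z=a$. Hence $at>U-\pi$ and $st=(sb)(at)/(ab)\le4U/15$. By symmetry assume $\lambda a\ge\mu b$.

First cut off the $x$ columns of (3). The rectangle $(a-s)\times t$ has more than $U/2$ cells. With a second test, cut from it the largest number $x'$ of columns of cost at most $U/2$. As in (3), $x't\ge U/2-2\pi\ge at/8$. What remains has at most $|D|-\frac32U+4\pi$ cells, and its value of $\pi$ is at most $\pi-\lambda a/8\le\frac{15}{16}\pi$. So induction applies to it with $k-2$ tests. ∎

**Lemma 3.** *For every power of two $N\ge4$ there is $c$ with the following property. If $(\lambda,\mu)$ and $(\lambda',\mu')$ are valid, then so is*

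$$(\lambda'',\mu'')=\left(\lambda'+64\lambda+c,\ \ \tfrac78\mu'+\tfrac{128}{N}\mu+c\right).$$

*Proof.* Let $w=\lambda''a+\mu''b$ and $ab+w\le2^k$. Put $\eta=1/(100N)$, and take $c\ge2c(\eta)$ large. If $2^k-ab\ge2\eta ab$, then (2) applies. So assume $w\le2^k-ab<2\eta ab$. In particular $a,b>c$.

Let $h$ be the power of two with $10N\le b/(4Nh)<20N$. Put

$$g=h\left\lfloor\frac b{4Nh}\right\rfloor,\qquad b_0=b-4(N-1)g,\qquad U=\frac{2^{k-1}}N.$$

Then $0.975\,b/(4N)\le g\le b/(4N)$ and $b/N\le b_0\le1.1\,b/N$. Let $s$ be the largest integer with $g(a+3s)+c_{80N}h\le U$. Then $0<s\le0.36a$. Call rows of length $a$ long, and rows of length $s$ short. By Lemma 1 and (a), $\log U$ tests suffice for $g$ long and $3g$ short rows.

Consider

$$\varphi(v)=va+(b_0-v)s+64(\lambda a+\mu b_0).$$

We have $\varphi(0)\le0.4\,ab/N+w<U<\varphi(b_0)$. So there is an integer $0\le v<b_0$ with $U-a<\varphi(v)\le U$. By Lemma 2, $\log U$ tests suffice for $v$ long and $b_0-v$ short rows.

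Test the quadrant $\{x>s,\ y>(N-1)g+v\}$. By (b), its complement splits into $N-1$ diagrams of the first kind and one of the second. So $k-1$ tests suffice for the complement, and it has at least

$$2^{k-1}-(c_{80N}+1)b-a-64(\lambda a+\mu b_0)$$

cells. The quadrant is therefore a rectangle with at most $2^{k-1}-\lambda'a-\frac78\mu'b$ cells. Its height is at most $\frac78b$, so $k-1$ tests suffice for it too. ∎

*Proof of Theorem 1.* Fix $j$ with $130j(7/8)^j\le\frac12$, and a power of two $N\ge1024(8/7)^j$. Apply Lemma 3 $j$ times with the same $(\lambda,\mu)$, starting from $(\lambda',\mu')=(\lambda,\mu)$. We find that if $(\lambda,\mu)$ is valid, then so is

$$\left(65j\lambda+c',\ \ 2(7/8)^j\mu+c'\right),$$

where $c'$ is absolute. Now repeat this with rows and columns exchanged. If $(C,C)$ is valid, then so is $(C/2+c'',\,C/2+c'')$, where $c''$ is absolute.

For fixed $n$, some pair $(C,C)$ is valid by (1). Iteration shows that $(2c''+1,\,2c''+1)$ is valid. This holds for every $n$, and Lemma 2 completes the proof. ∎

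**Example:** $A=\{1,\dots,5\}$, $B=\{6,7,8\}$. Two binary searches need five tests. The interval $\{5,6\}$ leaves either a $4\times2$ rectangle or a hook of seven cells, so four tests suffice. In Table 1 they identify $x_5\vee x_8$.

| $x_1$ | $x_2$ | $x_3$ | $x_4$ | $x_5$ | $x_6$ | $x_7$ | $x_8$ | answer |
|---|---|---|---|---|---|---|---|---|
| 0 | 0 | 0 | 0 | 1 | 1 | 0 | 0 | 1 |
| 1 | 1 | 1 | 1 | 0 | 0 | 0 | 0 | 0 |
| 0 | 0 | 0 | 0 | 0 | 0 | 1 | 1 | 1 |
| 0 | 0 | 0 | 0 | 0 | 0 | 1 | 0 | 0 |

Table 1.

**3.** We turn to the main problem, in which the variables are not separated in advance.

$(I^2)$ Identify $x_i\vee x_j$, $1\le i<j\le n$, by interval tests.

**Theorem 2.** *There is an absolute constant $C$ such that, for all $k$,*

$$2^{(k+1)/2}-C\le n_2(k)\le2^{(k+1)/2}+1.$$

*Hence the optimal interval strategy for $(I^2)$ has exactly $\lceil\log\binom n2\rceil$ tests for all but $O(\log N)$ of the integers $n\le N$.*

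We can afford a total loss of only $O(n)$, while rounding errors threaten to cost this much at each of $\log n$ scales. In this section we construct one position that reproduces itself on a smaller scale with no rounding at all. In the next we steer the search into it.

Take five consecutive intervals of lengths $\ell,p,a,q,r$, with $a\ge1$ and total length $u$. The middle one is the *core*, its neighbours are the *inner wings*, and the other two are the *outer wings*. The *state* $S(\ell,p,a,q,r)$ consists of all pairs of these indices that meet the core, together with all pairs that have one index in each inner wing. Its *weight* is

$$\omega=(p+a)(q+a)+a(\ell+r)-a^2/2=|S|+a/2.$$

The loss of a state is defined with $\omega$ in place of $|S|$. The weight of a diagram is its number of cells. In every test below, the weights left by the two answers add up to the original weight.

A *right trim* tests the last $y$ indices of the right inner wing and the first $z$ indices of the right outer wing. Answer 0 leaves $S(\ell,p,a,q-y,r-z)$. Answer 1 leaves an L-shape with $y$ rows of length $p+a$ and $z$ rows of length $a$.

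A *left split* tests the last $x$ indices of the left inner wing and the first half of the core, where

$$x=\frac{pq-a^2/4}{2q+a}.$$

It is possible when $x$ and $a/2$ are non-negative integers. Answer 1 leaves $S(\ell+p-x,\,x,\,a/2,\,q+a/2,\,r)$, and answer 0 leaves $S(\ell,\,p-x,\,a/2,\,q,\,r)$. These two weights differ by $x(2q+a)-pq+a^2/4=0$.

Left trims and right splits are the mirror images of these tests.

Measure a state in units of its own core: $(L,P,Q,R)=(\ell,p,q,r)/a$ and $V=\omega/a^2$. Then

$$V=(P+1)(Q+1)+L+R-\tfrac12. \tag{4}$$

A left split doubles $V$ and $R$, replaces $L$ by a number in $[2L,\,2L+2P]$, replaces $Q$ by $2Q$ or $2Q+1$, and

$$\text{multiplies }2P+1\text{ by }1\pm\frac1{2Q+1}. \tag{5}$$

**Lemma 4.** *There are positive integers $L_0,P_0,Q_0,\gamma$, a positive $R_0\in\frac12+\mathbb Z$, and a power of two $V_0\ge4(P_0+Q_0+1)^2$, satisfying (4), with the following property. For every power of two $a$, the state*

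$$\Sigma_a=S\big((L_0a-\gamma)^+,\ P_0a,\ a,\ Q_0a,\ (R_0a-\gamma)^+\big)$$

*has $\tau\le\log(V_0a^2)$. Here $t^+=\max(t,0)$.*

*Proof.* Put $Q_0=100$, and let $Z$ be a large power of two. Choose $P_0=\frac32Z+O(1)$ so that $2P_0+1$ is divisible by $1\cdot3\cdot5\cdots3231$. Let $V_0$ be a power of two that is large in terms of $Z$. Choose $R_0\in\frac12+\mathbb Z$ with $V_0-3R_0=250Z+O(1)$, and define the integer $L_0$ by (4).

We give twelve tests that lead from the proportions $(L_0,P_0,Q_0,R_0)$ back to the same proportions, unless a trim is answered by 1. Every trim removes exactly half the weight, so it is determined by the new length of the inner wing.

*Tests 1–5* are left splits. The denominators in (5) are distinct odd numbers not exceeding 3231, so $2P+1$ remains an integer. Their reciprocals sum to less than $1/100$. Afterwards $2P+1\ge0.99(2P_0+1)>2Z$, and $Q$ is an integer between 3200 and 3231.

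*Test 6* is a left trim to $P=Z-\frac12$. Now $V=16V_0$ and $R=32R_0$, so $2L$ is an integer by (4).

*Test 7* is a right split. Afterwards $V=32V_0$, $L$ is an integer, and $R=64R_0+O(1)$. The new value $P^*$ of $P$ is $2Z-1$ or $2Z$. The new value $Q^*$ of $Q$ is a dyadic rational between 3199 and 3232.

*Tests 8–12* are trims: right to $Q=Q'$, left to $P=P'$, right to $Q=Q'-1$, left to $P=P_0$, and right to $Q=Q_0$. The integers $Q'$ and $P'$, with $Q_0<Q'\le Q^*$ and $P_0\le P'\le P^*$, are still to be chosen.

The three right trims reduce $V$ by $16V_0+4V_0+V_0$. The part of this that is due to the inner wing is

$$\Phi=(P_0+1)(Q^*-Q_0)+(P^*-P_0)(Q^*-Q')+(P'-P_0).$$

So the final value of $R$ is

$$64R_0-21V_0+\Phi+O(1)=R_0+\Phi-5250Z+O(1),$$

where the error term does not depend on $P'$ or $Q'$.

As $P'$ and $Q'$ vary, $\Phi$ runs in steps of 1 from below $5000Z$ to above $6000Z$. The final $L$ is an integer, because the left trims change it by integers. By (4), the final $R$ lies in $\frac12+\mathbb Z$. We can therefore choose $P'$ and $Q'$ so that it equals $R_0$. Then $L=L_0$ by (4).

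We check that these tests are possible. Throughout, $P$ and $Q$ are bounded in terms of $Z$. So, as $V_0\to\infty$, the pair $(L,R)/V$ is $(\frac23,\frac13)+o(1)$ before each left trim, and $(\frac13,\frac23)+o(1)$ before each right trim. Each trim takes $(\frac12-o(1))V$ from the longer outer wing, which is available. Only finitely many proportions occur, and all are dyadic rationals. Hence all lengths are integers if the initial core is a power of two that is at least some $a_1\ge128$.

Next suppose that a right trim is answered by 1. At each right trim $P$ is an integer. By (a), the L-shape reduces to one with rows of lengths $P+1$ and 1. Its number of cells is a power of two, and the long rows contain at most half of them. Take $i$ with $P+1\le2^i<2(P+1)$. Then (b) splits it into hooks of exactly $2^i$ cells, so the L-shape is solved at the counting bound. The same holds for left trims, at each of which $Q$ is an integer.

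Finally put $\gamma=V_0a_1$. For $a<a_1$ the outer wings of $\Sigma_a$ are empty, and (1) proves the claim.

For $a\ge a_1$, we obtain $\Sigma_a$ from $S(L_0a,P_0a,a,Q_0a,R_0a)$ by deleting the $\gamma$ outermost indices of each outer wing (all of them, if there are fewer). Perform the twelve tests for the larger state. Each outer wing changes only at its inner end, gains indices only before it loses any, and ends shorter than it began. So it ends as an outermost part of the original wing. If no trim is answered by 1, what remains of $\Sigma_a$ is therefore $\Sigma_{a/64}$. Induction completes the proof. ∎

**4.** A *star* $T(\ell,a,r)=S(\ell,0,a,0,r)$ consists of all pairs that meet the core. Its weight is $a(u-a/2)$. A state with an empty inner wing is a star, and $(I^2)$ is the star $T(0,n,0)$. We use two further tests on stars.

An *inner test* consists of $a'$ consecutive indices of the core. Answer 0 leaves $T(\ell,a-a',r)$. Answer 1 leaves a star with the same $u$, whose core is the tested interval.

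An *edge test* consists of the last $a'$ indices of the core and the next $q$ indices. Answer 0 leaves $T(\ell,a-a',r-q)$, and answer 1 leaves $S(\ell,a-a',a',q,r-q)$.

**Lemma 5.** *For every $0<\eta<1$ there is $c^*(\eta)$ such that every star has loss at most $\eta u^2+c^*(\eta)$.*

*Proof.* We first show that the loss is $O(a^2+u)$. Let $2^m$ be the least power of two that is at least $4(a+C_0)^2$, and put $g=\lfloor2^m/(a+C_0)\rfloor-C_0$. Then $g\ge a$ and $2^m/g\le a+O(1)$.

Cut each wing into as few intervals of length at most $g$ as possible. This divides the star into at most $(\ell+r)/g+3$ parts: rectangles on the left, the pairs inside the core, and rectangles on the right. Tests in the wings perform a binary search on this list. By Theorem 1 and (1), $m$ further tests suffice for each part. The claim follows, since

$$2^m\big((\ell+r)/g+3\big)\le\omega+O(a^2+u).$$

For bounded $u$ the lemma follows from (1). For large $u$, lengthen a wing by $\lfloor\eta u/2\rfloor$. The weight becomes $\omega'\le\omega+\eta u^2/2$. Let $N$ be a power of two, and cut the core into consecutive pieces $A_1,\dots,A_N$. Let $T_i$ be the star of pairs that meet $A_i$ but no earlier piece. Then $\log N$ inner tests determine $i$.

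We can choose the pieces so that each $T_i$ has weight at most $\omega'/N+2u$. Because of the lengthened wing, $|A_i|=O(u/(\eta N))$. So $T_i$ has loss $O(u^2/(\eta N)^2+u)$. If $N$, and then $u$, is large in terms of $\eta$, its weight and loss together are at most $(\omega+\eta u^2)/N$. ∎

Again fix $n$. Call $\Gamma\ge0$ *$K$-valid* if every star with $u\le n$ and $u\le Ka$ has loss at most $\Gamma a$. No constant below depends on $n$ or $\Gamma$.

If $k'$ tests remain for a state with weight $\omega'$ and core length $a'$, its *reserve* is

$$2^{k'}-\omega'-\Gamma a'.$$

In an inner test or an edge test, the two resulting reserves add up to the original one.

Let $u$ be the total length of the initial star. Call a trim *full* if its L-shape has between $2^{k'-1}-(C_0+1)u$ and $2^{k'-1}-C_0u$ cells. By Theorem 1, the remaining $k'-1$ tests suffice for this L-shape. After answer 0 the reserve falls by at most $(C_0+1)u$. One index adds at most $u$ cells, so a trim that is enlarged one index at a time cannot jump over this range.

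**Lemma 6.** *There is $K_0$ such that for each $K\ge K_0$ there is $c$ with the following property. If $\Gamma$ is $0.8K$-valid, then $\Gamma+c$ is $K$-valid.*

*Proof.* Consider a star with $0.8K<u/a\le K$ and $\omega+(\Gamma+c)a\le2^k$. Take $c\ge K$ large. If $2^k-\omega\ge a^2$, then Lemma 5 with $\eta=1/(2K^2)$ applies. So assume $2^k-\omega<a^2$. Then $\Gamma+c<a$, $u\le a^2$ and $2^k=au+O(a^2)$. All implied constants in this proof are absolute.

If $a\max(\ell,r)\ge2^{k-1}$, a full trim leaves a star with the same core and total length $u/2+O(a)$.

Otherwise $\ell$ and $r$ are both $u/2+O(a)$. Make an edge test with $a'=\lfloor2a/5\rfloor$. Choose the least $q$ for which answer 0 leaves a reserve of at least $ca/2$. Then $q=u/6+O(a)$, and answer 1 leaves a reserve of at least $ca/2-a$. The following wing lengths and total lengths are correct up to $O(a)$.

After answer 0, the core is about $3a/5$ and the wings are $u/2$ and $u/3$. A full left trim leaves total length $5u/12$.

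After answer 1, the core is about $2a/5$. A full right trim removes the whole right inner wing and $5u/24$ indices of the outer wing. This leaves a star with wings $u/2$ and $u/8$. A full left trim then leaves total length $5u/16$.

In every case, the final star has a ratio of total length to core of at most $\frac{25}{32}K+O(1)\le0.8K$. Its reserve is at least $ca/2-a-2(C_0+1)u\ge0$. So the remaining tests suffice. ∎

**Lemma 7.** *For every $K\ge1$ there are $K'$, $c$ and $0<\kappa\le\frac12$ with the following property. If $\Gamma$ is $K'$-valid, then $(1-\kappa)\Gamma+c$ is $K$-valid.*

*Proof.* Fix $j$ with $2^{j-2}\ge100V_0$, and put

$$K'=2^{j+3}K,\qquad\kappa=2^{-j-3}/(P_0+1).$$

Then take $\eta$ small, and finally $c$ large. Consider a star with $u\le Ka$ and $\omega+((1-\kappa)\Gamma+c)a\le2^k$. By symmetry let $\ell\le r$.

By Lemma 5 we may assume $2^k-\omega<2\eta u^2$. Write $o(1)$ for quantities that tend to 0 with $\eta$. Then $2^k=(1+o(1))\omega$, $\Gamma=o(a)$ and $a\ge c$. The initial reserve is $o(a^2)$ in absolute value, and it is at least $ca-\kappa\Gamma a$.

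*First step.* Make $j$ inner tests, continuing as long as the answers are 1. Each time, test the least number of indices for which answer 0 leaves a non-negative reserve. That reserve is at most $u+\Gamma\le2u$. Hence both stars produced by the $i$-th test have weight $(1+o(1))\omega/2^i$.

Since $au/2\le\omega\le au$, all these stars have cores of length at least $a/2^{j+2}$. So $K'$-validity settles every answer 0. The core left by $j$ answers 1 has length $a_j$, where

$$a/2^{j+2}\le a_j\le a/(100V_0).$$

The lengths of the tests do not depend on their positions. We may therefore arrange that the last core is any interval of length $a_j$ in the original one. We shall place it so that between $a/8$ and $a/4$ indices of the original core lie to its left. The exact position is chosen in the third step.

*Second step.* Let $e$ be the power of two with $(P_0+1)e\le a_j<2(P_0+1)e$, and put $p=a_j-e$. Then $e\ge\kappa a$. Make an edge test with $a'=e$, and with the least $q$ for which answer 0 leaves a non-negative reserve. This $q$ does not depend on the position, and

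$$p\,(u-e-q-p/2)=\left(\tfrac12+o(1)\right)a_j\,(u-a_j/2).$$

So $u/4\le q\le u/2+o(u)$. The right wing has length at least $u/2+a/4-a_j$, so the test is possible. Since $p\ge a_j/2$, $K'$-validity settles answer 0.

Answer 1 leaves a state $S(\ell',p,e,q,r')$ with $\ell',r'\ge a/8$. Let $\omega'$ be its weight, and put $\sigma=2^{k-j-1}-\omega'$. Then

$$\sigma\ge\Gamma e+ca-\kappa\Gamma a-2(j+1)u\ge ca/2.$$

*Third step.* We trim this state down to $\Sigma_e=S(\ell_0,p_0,e,q_0,r_0)$. Since $V_0e\le a/100$ and $p\ge P_0e$, no wing of $\Sigma_e$ is longer than the present one. Put $W=V_0e^2$ and $2^{k-j-1}=2^JW$. Then $1\le J\le2\log(K/\kappa)$.

The left inner wing will be shortened only in the last trim. So the weights to be removed on the left and on the right are

$$X=e(\ell'-\ell_0)+(p-p_0)(q_0+e),\qquad Y=e(r'-r_0)+(p+e)(q-q_0).$$

They satisfy $X+Y\le(2^J-1)W-\sigma+2\gamma e$.

Put $\Delta=J(C_0+1)u$. Moving the core by one place changes $X$ by $e$, and the permitted positions change it by more than $10W$ in all. So we can choose the position such that, for some odd integer $m$,

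$$mW-\Delta-e<X\le mW-\Delta.$$

Since $c$ is large, it follows that $Y\le(2^J-1-m)W-\Delta$. In particular $0<m<2^J-1$.

For $i=J-1,\dots,0$, trim on the left if $2^i$ occurs in the binary expansion of $m$, and on the right otherwise. A right trim takes surplus indices from both right wings. A left trim with $i>0$ takes them only from the outer wing. In either case, take indices one at a time until the trim is full or the surplus is exhausted.

The binary digits of $2^J-1-m$ are complementary to those of $m$. So the bound on $Y$ shows that the right trims remove the whole right surplus.

The last trim is a left one, since $m$ is odd. Let it take all of the remaining surplus. If the outer surplus is already exhausted, its L-shape has $(p-p_0)(q_0+e)\le W/4$ cells. Otherwise all earlier left trims were full, and it has at most

$$X-(m-1)W+(J-1)(C_0+1)u$$

cells. Both numbers are at most $W-C_0u$, since $W\ge\kappa^2a^2$ and $a$ is large. So Theorem 1 settles answer 1. After answer 0 we have $\Sigma_e$ with $\log W$ tests left, and Lemma 4 applies. ∎

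*Proof of Theorem 2.* Take $K'$ and $\kappa$ from Lemma 7 with $K=K_0$. If $\Gamma$ is $K_0$-valid, then a bounded number of applications of Lemma 6 shows that $\Gamma+c'$ is $K'$-valid. By Lemma 7, $(1-\kappa)\Gamma+c''$ is then $K_0$-valid. Here $c'$, $c''$ and $\kappa$ are absolute.

For fixed $n$, the number $4n^2$ is $K_0$-valid by (1). Iteration shows that the absolute constant $\Gamma_0=c''/\kappa+1$ is $K_0$-valid, for every $n$.

The star $T(0,n,0)$ has weight $n^2/2$. So $k$ tests suffice if $n^2/2+\Gamma_0n\le2^k$, and in particular if $n+\Gamma_0\le2^{(k+1)/2}$. For each $k$, only boundedly many $n$ violate this condition while satisfying $\binom n2\le2^k$. This gives the last assertion. ∎

**5.** Finally, we consider more variables.

$(I^d)$ Identify a disjunction of exactly $d$ of the $n$ variables by interval tests.

**Theorem 3.** *For every fixed $d$, we have $n_d(k)=(1+o(1))(d!\,2^k)^{1/d}$ as $k\to\infty$. Hence the optimal interval strategy for $(I^d)$ has exactly $\lceil\log\binom nd\rceil$ tests for a set of $n$ of density one, and at most one test more for all large $n$.*

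**Lemma 8.** *Let $\eta>0$, and let $A_1<\dots<A_d$ be intervals, all sufficiently long in terms of $d$ and $\eta$. If $(1+\eta)\prod|A_i|\le2^k$, then $\tau(A_1\times\dots\times A_d)\le k$.*

*Proof.* For $d=1$ use binary search. For $d\ge2$, take $\delta>0$ with $(1+\delta)^3\le1+\eta$. Let the integer $g_0\ge1/\delta$ be a sufficient length for $d-1$ and $\delta$. Put $\beta=(1+\delta)|A_3|\cdots|A_d|$. Choose $m$ with $g_0\le2^m/\beta<2g_0$, and put $g=\lfloor2^m/\beta\rfloor$.

Cut $A_2$ into $b=\lceil|A_2|/g\rceil$ blocks of length at most $g$. For long $A_1$ and $A_2$,

$$(|A_1|+C_0)(b+C_0)\,2^m\le(1+\delta)^3\prod|A_i|\le2^k.$$

By Theorem 1, $k-m$ tests lying to the left of $A_3$ find $i_1$ and the block that contains $i_2$. By induction, $m$ tests lying to the right of $A_1$ find the rest. ∎

*Proof of Theorem 3.* The upper bound is the counting bound. Fix $0<\eta<1$, and let $\delta<\eta/2$ be small in terms of $d$ and $\eta$. Let $k$ be large, define the real number $N$ by $(1+\eta)N^d/d!=2^k$, and let $n\le(1-\eta)N$. We use real intervals; testing one means testing the indices in it.

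We look for intervals $I_i=(z_i,y_i]$, with $y_0=0$ and $z_i\ge y_{i-1}$, such that $I_i$ contains the first unknown index beyond $y_{i-1}$. We require $\delta N/(2d)\le|I_i|\le\delta N$ and $y_i\le(1-\eta/2)N$. When $I_1,\dots,I_i$ have been found, the number $k'$ of remaining tests will satisfy

$$2^{k'}\ge(1+\eta)\,|I_1|\cdots|I_i|\,\frac{(N-y_i)^{d-i}}{(d-i)!}. \tag{6}$$

This holds for $i=0$. For $i<d$, give $I=(y_i,N]$ the density $(N-t)^{d-i-1}/(d-i-1)!$. Its total mass is the last factor in (6).

Repeatedly divide $I$ into two parts of equal mass and test the left part. Keep the left part after answer 1, and the right part after answer 0. Then (6) remains true with the mass of $I$ as its last factor. The density is non-increasing, and its mean on an interval is at least $1/d$ of its value at the left end. So each part has at least $1/(2d)$ of the length, and the right part has at least half. Stop as soon as one of the following two cases occurs.

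*The left end of $I$ is below $n$ and $|I|\le\delta N$.* Then the right end is at most $(1-\eta/2)N$, so some answer was 1. Hence $I_{i+1}=I$ has the required properties. Inequality (6) for $i+1$ follows because the density is non-increasing.

*The left end of $I$ is at least $n$.* Then all answers in this round were 0, and all $d$ unknown indices lie in $I_1\cup\dots\cup I_i$. This set contains at most $2d\delta N$ indices. Moreover, $I$ ends at $N$ and has length at least $\eta N/2$. Therefore, as $\delta$ is small,

$$2^{k'}\ge\left(\frac{\delta N}{2d}\right)^{d-1}\frac{\eta N}{2\,d!}\ge(4d\delta N)^d,$$

and (1) finishes the search.

If we reach $i=d$, then each $I_i$ contains exactly one unknown index. By (6), Lemma 8 with $\eta/2$ finishes the search. This proves the formula for $n_d(k)$.

For each $k$, only $o(2^{k/d})$ integers $n$ satisfy both $n>n_d(k)$ and $\binom nd\le2^k$. For large $k$, all of them are at most $n_d(k+1)$. The remaining assertions follow. ∎

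The constant $C$ given by our proof is very large, and the exact value of $n_2(k)$ is not determined. For $d\ge3$ we have not proved that $n_d(k)-(d!\,2^k)^{1/d}$ is bounded.

## BIBLIOGRAPHY

1. Tošić, R., An optimal identification algorithm for some subclasses of monotone Boolean functions, *Zbornik radova PMF*, Novi Sad, 9 (1979).
2. Chang, G. J., Hwang, F. K., A group testing problem on two disjoint sets, *SIAM J. Algebraic Discrete Methods* 2 (1981), 35–38.
3. Chang, G. J., Hwang, F. K., Lin, S., Group testing with two defectives, *Discrete Appl. Math.* 4 (1982), 97–102.
4. Deppe, C., Lebedev, V. S., Group testing problem with two defectives, *Problems Inform. Transmission* 49 (2013), 375–381.
5. Hwang, F. K., A method for detecting all defective members in a population by group testing, *J. Amer. Statist. Assoc.* 67 (1972), 605–608.
6. Allemann, A., An efficient algorithm for combinatorial group testing, *Lecture Notes in Computer Science* 7777 (2013), 569–596.
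7. Cicalese, F., Damaschke, P., Vaccaro, U., Optimal group testing strategies with interval queries and their application to splice site detection, *Lecture Notes in Computer Science* 3515 (2005), 1029–1037.
8. Ruszinkó, M., Tardos, G., On a search problem in multidimensional grids, *J. Statist. Plann. Inference* 59 (1997), 101–109.
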